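# Constraint Generation for Distributed MILPs with a Fixed Number of Coupling Constraints: a Polynomial Inner Loop and an Exponential Worst Case for the Outer Loop

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed algorithm DiP-COGEN-MILP of Camisa and Notarstefano has two nested cutting-plane loops, both known to be finite. We ask whether they are polynomial when the number $S$ of coupling constraints is fixed. The inner loop, Kelley's method with lexicographic tie-breaking, is polynomial: it makes $O(\ell^{S+1})$ calls to the local mixed-integer solver, where $\ell$ bounds the bit length of a cut. This follows from a tight bound for linear programs in a fixed number $d$ of variables. Lexicographic constraint generation that adds a most violated constraint, and drops none, takes $\Theta(\log^d(1/\varepsilon))$ iterations in the worst case to reach relative violation $\varepsilon$. The outer loop is not polynomial. With two agents, $S=1$ and a link that works once every $n+5$ rounds, it generates at least $2^n$ constraints on an instance of size polynomial in $n$. With $S=2$ and suitable initial bases, it takes $2^n$ rounds over a perfect link, however many constraints are stored.**

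## I. Introduction

Mixed-Integer Linear Programs (MILPs) in which many agents share a few resources arise in energy systems and in cooperative robotics. Primal decomposition treats them by dividing the resources among the agents and rounding locally [2]. The best division solves a Linear Program (LP) that may have exponentially many constraints, so these are generated as needed. The approach is useful only if few of them are ever generated.

In [1], Camisa and Notarstefano implement this idea over asynchronous networks with two nested loops. In the outer loop, agents generate constraints and exchange bases, following [3]. Each constraint comes from an inner loop, which is Kelley's cutting-plane method [4] in dimension $S$. Finite convergence is stated for both loops, with no bound on their length.

In one dimension, polynomial bounds for methods of Kelley's type are classical [5], [6]. In fixed dimension $S\ge2$, the general upper bounds known to us count all the cuts, or come from a packing argument and are polynomial in $1/\varepsilon$. Both can be exponential in the bit length. The standard slow example [7, Section 3.3.2] is exponential in $S$ but only linear in $\log(1/\varepsilon)$, so it does not decide the fixed-dimensional case. For one cut per block, the bound in [8] also counts linear pieces. Polynomial bounds, even in variable dimension, are available for other algorithms that query central points [9], including algorithms for block-structured problems [10], [11]. They do not apply to methods that query the optimal vertex of the current LP.

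The contributions are the following. First, we determine the worst-case number of iterations of lexicographic most-violated-constraint generation, up to a factor depending on the dimension. It follows that the inner loop of [1] is polynomial for every fixed $S$. We know of no earlier polynomial bound for Kelley's method on general instances in a fixed dimension greater than one.

Second, we show that the outer loop can be exponential with only two agents, for two separate reasons. Discarding non-basic constraints is enough when $S=1$ and the link works periodically. A latency of one round is enough when $S=2$ and the initial bases are suitably chosen, even if nothing is discarded. Third, we show that polynomial bounds return, for fixed $S$ and a fixed number of agents, when the agents keep all constraints and agree on each new one.

Section II recalls the set-up. Sections III and IV analyze the inner and the outer loop, and Section V gives two polynomial variants. We count iterations and constraints, not the time needed to solve a local MILP.

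## II. Problem Set-up and Primal Decomposition

We use the framework of [1]. There are $N$ agents, and in round $t$ they communicate over a digraph with edge set $\mathcal E^t$.

*Assumption 2.1:* For every $t$, the digraph with edge set $\bigcup_{\tau\ge t}\mathcal E^\tau$ is strongly connected. □

The agents consider the problem

$$\min\ \sum_{i=1}^N c_i^\top x_i\quad\text{subj. to}\quad \sum_{i=1}^N A_ix_i\le b,\quad x_i\in X_i, \tag{1}$$

where $b\in\mathbb R^S$ and $X_i$ is the set of mixed-integer points of a polytope. The *convexified problem* replaces $X_i$ by $\operatorname{conv}(X_i)$ and $b$ by $b-\sigma$, and is assumed feasible. The restriction $\sigma\ge0$ is defined in [1, (6)]. It vanishes if each $X_i$ contains a point that minimizes all components of $A_ix_i$ at once, as in both examples of Section IV.

*Assumption 2.2:* The data are rational. The number $\ell\ge2$ bounds the binary encoding length of the penalty $R$ below and of $(A_ix,c_i^\top x)$, for every $i$ and every vertex $x$ of $\operatorname{conv}(X_i)$. □

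One can take $\ell$ polynomial in the size of the input. We use the standard fact that a vertex of a polyhedron in $\mathbb R^d$, defined by inequalities of encoding length $\ell$, has encoding length $O_d(\ell)$ [12, Theorem 10.2]. Subscripts on $O$ and $\Omega$ list the parameters on which the constant depends.

### A. Master Problem

For a penalty $R>0$, let

$$p_i(y_i)=\min\{c_i^\top z+Rv:\ A_iz\le y_i+v\mathbf 1,\ z\in\operatorname{conv}(X_i),\ v\ge0\}. \tag{2}$$

The function $p_i$ is convex and piecewise linear. The master problem is the LP

$$\min\ \sum_i\rho_i\quad\text{subj. to}\quad\sum_i y_i=b-\sigma,\quad \rho_i\ge p_i(y_i)\ \ \forall i, \tag{3}$$

with one constraint for each linear piece of each $p_i$. A mixed-integer solution is recovered from an optimal allocation as in [2]. That step does not affect the iterations, and we omit it.

Throughout, *lex-min* means minimizing the cost first and then the variables in their listed order. In (3) the order is $y_1,\dots,y_N,\rho_1,\dots,\rho_N$.

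### B. The Two Loops

In DiP-COGEN-MILP each agent holds a point $(y,\rho)$ and a *basis*, that is, a minimal set of constraints determining this point. In every round, agent $i$ performs three steps.

1. It generates the piece of $p_i$ given by the lex-min Lagrange multiplier of (2) at its own estimate of $y_i$.
2. It collects this constraint, its own basis, and the bases its in-neighbors held at the start of the round.
3. It computes the lex-min solution, and a basis, of (3) restricted to these constraints and to the box $-M\mathbf 1\le y,\rho\le M\mathbf 1$.

In the *big-M initialization* the bases are empty, and the initial point is the lex-min solution with the box and the equality constraint alone.

The multiplier in step 1 is found by the *local routine*. For a given $\bar y\in\mathbb R^S$, it minimizes

$$q(\mu)=\mu^\top\bar y-\min_{x\in X_i}(c_i+A_i^\top\mu)^\top x \tag{4}$$

over $\Lambda=\{\mu\ge0:\mathbf 1^\top\mu\le R\}$, starting from any $\mu^0\in\Lambda$. At $\mu^k$ it solves the MILP in (4) for an optimal vertex $x^k$. Then $\mu^{k+1}$ is the lex-min minimizer of the model $q^k$, obtained from (4) by replacing $X_i$ with $\{x^0,\dots,x^k\}$. The routine stops when $q^{k-1}(\mu^k)=q(\mu^k)$.

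## III. Analysis of the Local Routine

### A. Generating a Most Violated Constraint

Let $P\subset\mathbb R^d$ be a polytope, let $c\in\mathbb R^d$, and write $\hat z=(z,1)$. Let $\mathcal A\subset\mathbb R^{d+1}$ be a compact family of constraints $a^\top\hat z\le0$, all satisfied by some common point of $P$. Suppose that $\|a\|\le G$ on $\mathcal A$ and $\|\hat z\|\le D$ on $P$, in the Euclidean norm. Consider the following scheme.

> **Scheme MV.** For $t=1,2,\dots$
>
> - Let $z_t$ be the lex-min minimizer of $c^\top z$ over $P_t=\{z\in P: a_r^\top\hat z\le0\ \ \forall r<t\}$.
> - Let $V_t=\max_{a\in\mathcal A}a^\top\hat z_t$, attained at $a_t$. Stop if $V_t\le0$.

For $\varepsilon\in(0,GD]$, put

$$\kappa=GD/\varepsilon,\qquad K=(2d+1)^{2d+2}\big(1+(d+1)\log_2\kappa\big).$$

A cut may remove only a tiny part of $P_t$, so the usual volume argument fails. We first count the cuts that are not too slack at earlier iterates. The determinant-doubling device in the proof is the one used for barycentric spanners [13].

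*Lemma 3.1:* Let $(a_k,w_k)$, $k=1,\dots,m$, be pairs of vectors in $\mathbb R^{d+1}$ with $\|a_k\|\le G$ and $\|w_k\|\le\kappa/G$. Suppose that

$$a_k^\top w_k=1,\qquad a_k^\top w_l\le0\ \ (l>k),\qquad |a_k^\top w_l|\le d\ \ (l<k).$$

Then $m\le K$. □

*Proof:* Let $\Delta_k$ be the largest absolute determinant of $d+1$ vectors chosen among $e_1/G,\dots,e_{d+1}/G,w_1,\dots,w_k$. This sequence is nondecreasing and lies between $G^{-d-1}$ and $(\kappa/G)^{d+1}$. Split the indices into consecutive epochs, where an epoch starting at $k_0$ lasts as long as $\Delta_k\le2\Delta_{k_0}$. There are at most $1+(d+1)\log_2\kappa$ epochs.

Fix an epoch, and let $v_1,\dots,v_{d+1}$ attain $\Delta_{k_0}$. For $k$ in the epoch, let $\omega_k$ be the coordinate vector of $w_k$ in this basis. Cramer's rule gives $\|\omega_k\|_\infty\le2$. The hypotheses give $|a_k^\top v_j|\le d$ for all $j$ and all $k\ge k_0$. Hence, for $k<l$ in the epoch,

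$$1\le a_k^\top(w_k-w_l)\le d(d+1)\|\omega_k-\omega_l\|_\infty .$$

A cube of side $4$ contains at most $(4d(d+1)+1)^{d+1}=(2d+1)^{2d+2}$ points with this separation. ∎

Most cuts need not satisfy the last hypothesis of the lemma. The key observation is that, among the recent cuts in an optimal basis, the one with the largest dual multiplier always does.

*Theorem 3.2:* If $V_1,\dots,V_T\ge\varepsilon$ in Scheme MV, then $T\le(K+1)^d$. In particular, $T=O_d(\log^d(2\kappa))$, uniformly in $c$. □

*Proof:* Put $w_s=\hat z_s/V_s$, so that $\|w_s\|\le\kappa/G$. By construction,

$$a_r^\top w_s\le1\ \ \forall r,s,\qquad a_r^\top w_r=1,\qquad a_r^\top w_s\le0\ \ (s>r). \tag{5}$$

*Dual multipliers.* The polytopes $P_1,\dots,P_T$ have finitely many vertices. So, for small $\delta>0$, the vector $\tilde c=c+\sum_k\delta^ke_k$ has $z_t$ as its unique minimizer over $P_t$, for every $t\le T$. For $s<t$ we have $z_t\in P_s$ and $z_t\ne z_s$. Therefore $\tilde c^\top z_s<\tilde c^\top z_t$.

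By LP duality and Carathéodory's theorem, $-\tilde c$ is a positive combination of at most $d$ normals of constraints active at $z_t$. Some of these may be constraints of $P$. Let $J_t\subseteq\{1,\dots,t-1\}$ index the others, with multipliers $\lambda^t_r>0$. Then

$$\sum_{r\in J_t}\lambda_r^t\,a_r^\top\hat z\ \ge\ \tilde c^\top(z_t-z)\qquad\forall z\in P.$$

Taking $z=z_s$ gives

$$\sum_{r\in J_t}\lambda_r^t\,a_r^\top w_s>0\qquad(s<t). \tag{6}$$

*Leaders.* Let $I\subseteq\{1,\dots,T\}$ be an interval. For each $t\in I$ with $J_t\cap I\neq\emptyset$, choose $r(t)\in J_t\cap I$ with the largest multiplier. Call these indices the *leaders* of $I$.

Let $r=r(t)$ be a leader, and let $s\in I$ with $s<r$. Every index in $J_t\setminus I$ precedes $s$, so its term in (6) is nonpositive. Each of the at most $d-1$ other indices of $J_t\cap I$ contributes at most $\lambda_r^t$, by (5). Consequently

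$$-(d-1)\le a_r^\top w_s\le1 .$$

Lemma 3.1, applied to the leaders in increasing order, shows that $I$ has at most $K$ leaders.

*Recursion.* Say that $I$ has *depth at most $k$* if $|J_t\cap I|\le k$ for all $t\in I$. We claim that such an interval has at most $(K+1)^k$ elements.

For $k=0$, suppose that $s<t$ both belong to $I$. Then all of $J_t$ precedes $s$, so (5) contradicts (6).

For $k\ge1$, cut $I$ immediately after each leader. This gives at most $K+1$ subintervals. In each subinterval $I'$, only the last element can be a leader of $I$. For $t\in I'$, either $J_t\cap I$ is empty, or $r(t)<t$ and hence $r(t)\notin I'$. Thus $I'$ has depth at most $k-1$, and the claim follows by induction.

Finally, the whole interval $\{1,\dots,T\}$ has depth at most $d$. ∎

The exponent cannot be improved. The following example nests $d$ slow one-dimensional runs, in the spirit of deformed product constructions [14].

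*Proposition 3.3:* For all $d,m\ge1$ there is an instance, with integer coefficients of $O_d(m)$ bits, on which $V_t\ge1$ for at least $m^d$ iterations. Thus $T=\Omega_d(\log^d\kappa)$ in the worst case. □

*Proof:* Denote coordinates by $z^i$, and write $z^{<i}=(z^1,\dots,z^{i-1})$. Define

$$Z_i=m\sum_{l<i}Z_l^2+m+1,\qquad \Gamma=3^mZ_d .$$

Let $P=\{z\ge0:\mathbf 1^\top z\le\sum_iZ_i\}$ and $c=e_1$. For each level $i\le d$, each $p\in\prod_{l<i}\{0,\dots,Z_l\}$ and each $j\in\{1,\dots,m\}$, include the constraint

$$\Gamma^i3^{m-j}\Big[m\|z^{<i}\|^2-m\|z^{<i}-p\|^2+j-z^i\Big]\le0. \tag{7}$$

The bracket is affine in $z$. The point $(Z_1,\dots,Z_d)$ satisfies all these constraints strictly.

A constraint of level $i$ is a lower bound on $z^i$ in terms of $z^{<i}$. So each iterate is computed one coordinate at a time, and is an integer point with $0\le z^i\le Z_i$. At such a point, a positive violation of level $i$ lies in $[\Gamma^i,\Gamma^{i+1})$. The scheme therefore selects the highest violated level. Within that level it selects $p=z^{<i}$. It also selects the least $j$ with a positive bracket, since $(h+1)/3<h$ for $h\ge1$.

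When $z^{<i}$ first takes a value $p$, all level-$i$ constraints generated so far belong to other prefixes. Hence $z^i\le m\|p\|^2$. The prefix cannot change, and the scheme cannot stop, while level $i$ is violated. So the constraints $(i,p,1),\dots,(i,p,m)$ are all generated, in this order. They produce $m$ different values of $(z^{<i},z^i)$ extending $p$. By induction, at least $m^i$ constraints of level $i$ are generated. ∎

### B. Complexity Result

*Theorem 3.4:* Let Assumption 2.2 hold. For every $\bar y\in\mathbb R^S$ and every starting point, the local routine stops after $O_S(\ell^{S+1})$ iterations. There are instances and starting points for which it takes $\Omega_S(\ell^S)$ iterations. □

*Proof:* Use the variables $z=(\mu,\xi)\in\mathbb R^{S+1}$ and the cost $\bar y^\top\mu+\xi$. For each vertex $x$ of $\operatorname{conv}(X_i)$, include the constraint

$$-(c_i+A_i^\top\mu)^\top x-\xi\le0. \tag{8}$$

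Define $P$ by $\mu\in\Lambda$, constraint (8) for $x^0$, and an upper bound on $\xi$ of encoding length $O(\ell)$ that is never active. The local routine is then Scheme MV, with $V_t=q(\mu^t)-q^{t-1}(\mu^t)$.

The vector $\bar y$ appears only in the cost. Each iterate is therefore a vertex of encoding length $O_S(\ell)$, and a positive $V_t$ is at least $2^{-O_S(\ell)}$. Also $G,D\le2^{O_S(\ell)}$. Theorem 3.2 gives the upper bound.

For the lower bound, take $d=S$ in Proposition 3.3, with $R=\sum_iZ_i$ and $\bar y=0$. Let $q$ be the maximum of zero and the left-hand sides of (7). This has the form (4), with $X_i$ consisting of one unit vector for each affine function, and $\ell=O_S(m)$.

Start at $\mu^0=(Z_1,\dots,Z_S)$. The first cut is the zero function. From then on, the minimizers of the model are the points satisfying the generated constraints, so the routine reproduces the run in Proposition 3.3. ∎

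*Remark 3.5 (General convex functions):* Theorem 3.2 does not require rational data or a finite family. Let $f$ be convex on a polytope in $\mathbb R^S$ of diameter at most one, with an oracle returning subgradients of norm at most one. Take for $\mathcal A$ the closure of the set of its linearizations. Then Kelley's method with lex-min tie-breaking finds a certified $\varepsilon$-minimizer in $O_S(\log^{S+1}(2+1/\varepsilon))$ iterations. □

## IV. Analysis of DiP-COGEN-MILP

The proof of Theorem 3.2 uses two properties: every iterate satisfies all earlier cuts, and every new cut is the most violated one in the whole problem. The outer loop has neither. We give two examples on which it is exponential.

Both use the exact linearization of the product of a binary variable and a bounded variable by four inequalities [15]. With it, a product of an $O(n)$-bit integer and a bounded variable has a mixed-integer description of polynomial size.

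### A. One Coupling Constraint and a Periodic Link

Let $n\ge1$ and $L=2^n$, and consider

$$\begin{aligned}\min\ \ &j_1^2+j_2^2\\ \text{subj. to}\ \ &-j_1-j_2\le-2L,\\ &j_1\in\{0,2,\dots,4L-2\},\quad j_2\in\{1,3,\dots,4L-1\}.\end{aligned} \tag{9}$$

After binary expansion this is an instance of (1), with $N=2$, $S=1$, $O(n^2)$ binary variables and $\sigma=0$. Its convexification has a unique optimal solution, in which $j_1=L$ and agent 2 averages $L-1$ and $L+1$.

*Theorem 4.1:* Let $R>8L$, $M>4LR$ and $B\ge n+5$. Suppose the two agents exchange bases in rounds $B,2B,3B,\dots$ and in no others. On problem (9), DiP-COGEN-MILP with the big-M initialization generates at least $2^n$ distinct constraints, and does not converge before round $2^nB$. □

*Proof:* Put $\zeta_i=-y_i$, so that $\zeta_1+\zeta_2=2L$. The secant of $j^2$ through $m-1$ and $m+1$ gives the constraint

$$h_m:\qquad\rho\ge2m\zeta-m^2+1 .$$

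For $1\le m\le4L-2$, it belongs to agent 1 if $m$ is odd and to agent 2 if $m$ is even. The flat piece of $p_2$ is $h_0$. We write $h_{-1}$ for the flat piece $\rho_1\ge0$ of $p_1$. Each agent also has one piece with multiplier $R$.

Two constraints $h_m,h_{m'}$ of one agent, with $m,m'\ge0$, meet at $\zeta=(m+m')/2$. The constraints $h_{-1}$ and $h_1$ meet at $0$. For $0\le\zeta\le4L-2$, an agent generates its own constraint with index nearest to $\zeta$, taking the smaller index in a tie.

*Before the first exchange.* Initially $y_1=-M$. Agent 2 generates $h_0$ and does not move.

Agent 1 generates its piece with multiplier $R$. It moves to the point where this piece equals $-M$, which has $\zeta_1<0$, and generates $h_{-1}$. It then moves to the intersection of these two pieces and generates some $h_m$ with $1\le m<4L$.

Holding $\{h_{-1},h_m\}$, agent 1 is at $\zeta_1=(m^2-1)/(2m)$. If $m>1$, the next index satisfies $m'<m/2+1$, so $m'-2<(m-2)/2$. Thus by round $n+4$ it holds $\{h_{-1},h_1\}$ and stays there.

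*Induction.* Put $\mathcal B_m=\{h_{m-1},h_m,h_{m+1}\}$. At the lex-min solution for $\mathcal B_m$, the owner of $h_m$ has $\zeta=2L-m$ and the other agent has $\zeta=m$.

We claim that both agents hold $\mathcal B_m$ right after exchange number $m+1$, for $0\le m\le L$. This holds for $m=0$. Assume it for some $m<L$.

The agent that does not own $h_m$ regenerates $h_{m-1}$ and stays put. The owner generates $h_{m'}$ with $m'=2L-m\ge m+2$. Since $m<m+1<m'$, its new optimum is the intersection of $h_m$ and $h_{m'}$. There $\zeta_1=\zeta_2=L$ and $h_{m-1}$ is slack. Its basis becomes $\{h_m,h_{m+1},h_{m'}\}$.

As long as $m'\ge m+4$, the owner next generates $h_{m''}$ with $m+2\le m''\le(m+m')/2$. This constraint replaces $h_{m'}$ in the basis. After at most $n$ such halvings, the owner holds $\mathcal B_{m+1}$ and stops moving.

At the next exchange both agents process $\mathcal B_m\cup\mathcal B_{m+1}$. The constraint $h_{m-1}$ is slack at the solution for $\mathcal B_{m+1}$, because $2L-m-1>m$. So both obtain $\mathcal B_{m+1}$, which proves the claim.

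Hence $h_1,\dots,h_{L+1}$ are all generated, and an allocation estimate still changes after exchange number $L$. ∎

Here (3) has $4L+2$ inequality constraints, so about a quarter of them or more are generated. Each silent period starts with a cut far ahead of the current price. The agent refines and discards it before its neighbor can see it.

### B. Two Coupling Constraints and a Perfect Link

One might expect reliable communication, or more memory, to remove the difficulty. Call *DiP-COGEN-MILP with memory* any variant in which an agent stores and sends a subset of the constraints it has collected, always including its basis. This covers the original algorithm and the variant that discards nothing.

Let $n\ge1$, $U=2^{n+2}$ and $\delta=U^{-2}$. For integers $U-1\le u\le5U/4+1$, put $\alpha_u(w)=-w/u-u$, and define

$$F(s,r)=\max\Big\{\max_u\alpha_u(s-r),\ -\tfrac3Us-4,\ -3s-4\Big\}.$$

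We take $N=S=2$ and $b=0$, and write $y_1=(s,r)=-y_2$. We construct local sets such that, on $Y=[-2U^2,2U^2]^2$,

$$p_1(y_1)=F(s,r)+(\delta-4)(s+r),\qquad p_2(y_2)=F(r,s)+4(s+r). \tag{10}$$

Let $X_i$ describe the epigraph over $Y$ of the corresponding right-hand side, truncated above its maximum. Let $A_ix_i$ be the argument and $c_i^\top x_i$ the height. To obtain a small description, note that

$$\alpha_u(w)-\alpha_{u+1}(w)=1-\frac{w}{u(u+1)}. \tag{11}$$

Thus $\phi\ge\max_u\alpha_u(w)$ holds exactly when some admissible integer $u$ satisfies

$$u(u-1)\le w\le u(u+1),\qquad u\phi\ge-w-u^2 .$$

Here the lower bound on $w$ is omitted for the smallest $u$, and the upper bound for the largest. These conditions have a mixed-integer description of size polynomial in $n$.

As functions of $y_1$ and $y_2$ respectively, the pieces in (10) have negative gradients of 1-norm at most $11$. So (2) does give (10) whenever $R\ge12$. Moreover $\sigma=0$.

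Subtracting the linear terms in (10) from $\rho_1$ and $\rho_2$, the cost of the master problem becomes $\rho_1+\rho_2+\delta(s+r)$. The constraints coming from (10) are

$$\begin{aligned}
f_u&:\ \rho_1\ge\alpha_u(s-r), &\quad g_u&:\ \rho_2\ge\alpha_u(r-s),\\
f'&:\ \rho_1\ge-\tfrac3Us-4, & g'&:\ \rho_2\ge-\tfrac3Ur-4,\\
f''&:\ \rho_1\ge-3s-4, & g''&:\ \rho_2\ge-3r-4 .
\end{aligned}$$

This system is symmetric under exchanging $s\leftrightarrow r$, $\rho_1\leftrightarrow\rho_2$ and $f\leftrightarrow g$. Define

$$\mathcal C_u=\{f_u,g_{u+1},g',g''\},\qquad \mathcal H_u=\{f_v\}_{v\ge u}\cup\{g_v\}_{v\ge u+1}\cup\{f',f'',g',g''\},$$

and denote their mirror images by $\bar{\mathcal C}_u$ and $\bar{\mathcal H}_u$.

*Lemma 4.2:* Let $U\le u\le5U/4$, and let $M$ be sufficiently large. Every constraint set between $\mathcal C_u$ and $\mathcal H_u$ has a unique optimal solution, with

$$(s,r)=(s_u,0),\qquad s_u=(u+1)(u-3),$$

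and its only basis is $\mathcal C_u$. At this point agent 1 generates $f_{u-1}$. □

*Proof:* The four constraints of $\mathcal C_u$ are tight at exactly one point, namely $r=0$, $\rho_2=-4$, $s=s_u$, $\rho_1=\alpha_u(s_u)$. For large $M$ it is interior to the box.

Since $u>5$, we have $(u-1)(u-2)<s_u<u(u-1)$. By (11), $\alpha_v(s_u)$ is maximized only at $v=u-1$ and decreases strictly afterwards. So $f_v$ is slack for $v>u$.

The value $\alpha_v(-s_u)=s_u/v-v$ decreases strictly in $v$, so $g_v$ is slack for $v>u+1$. Finally, $f'$ and $f''$ are slack because

$$\tfrac3Us_u+4-\tfrac{s_u}u-u\ \ge\ \tfrac{2s_u}u+4-u\ =\ u-\tfrac6u\ >\ 0 .$$

Thus the point satisfies $\mathcal H_u$, with only $\mathcal C_u$ tight. These comparisons also show that $f_{u-1}$ is the unique maximal piece of $p_1$ there, so it is the one generated.

For optimality, give $f_u,g_{u+1},g',g''$ the multipliers $1,\ 1-\eta,\ \eta',\ \eta''$, where $\eta'+\eta''=\eta$. Stationarity in $\rho_1$ and $\rho_2$ is automatic. Stationarity in $s$ and $r$ is equivalent to

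$$\eta=(u+1)\delta-\tfrac1u,\qquad \tfrac3U\eta'+3\eta''=2\delta .$$

The first equation gives

$$\eta/\delta=u+1-U^2/u\in[1,\ 9U/20+1]\subset(2/3,\ 2U/3).$$

Therefore $0<\eta<1$ and $3\eta/U<2\delta<3\eta$, so the second equation has a solution with $\eta',\eta''>0$. All four multipliers are positive, which proves the remaining claims. ∎

*Theorem 4.3:* Consider the instance above, with $R\ge12$ and $M$ sufficiently large. Let the agents communicate in both directions in every round, starting from the bases $\mathcal C_{5U/4}$ and $\bar{\mathcal C}_{5U/4}$ and their solutions. In every version of DiP-COGEN-MILP with memory, both agents generate a new constraint in each of the first $2^n$ rounds, and their allocation estimates still differ afterwards. □

*Proof:* Suppose that, for some $u$ with $U<u\le 5U/4$, agent 1 holds a set between $\mathcal C_u$ and $\mathcal H_u$, and agent 2 holds a set between $\bar{\mathcal C}_u$ and $\bar{\mathcal H}_u$.

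By Lemma 4.2, agent 1 generates $f_{u-1}$. It receives $g_u$ and already holds $g'$ and $g''$. Everything it collects belongs to $\mathcal H_{u-1}$. By Lemma 4.2 again, its new basis is $\mathcal C_{u-1}$. The symmetric statement holds for agent 2.

So $u$ decreases by one per round, for $U/4=2^n$ rounds. Throughout, the two estimates of $y_1$ are $(s_u,0)$ and $(0,s_u)$. ∎

At the point chosen by agent 1, its own largest violation is only of order $1/u$. The useful cuts at that point belong to agent 2, which is never queried there. Each agent knows its own newest cut one round before the other does, and this keeps the two estimates apart.

## V. Polynomial Variants

We now let the agents work in stages. In a stage, each agent computes one report and floods it with the stage number. It starts the next stage once it has all $N$ reports, and keeps forwarding the earlier ones. Under Assumption 2.1, every stage ends in finite time.

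In the *allocation variant*, all agents solve the same relaxation of (3) in the box. Each reports its generated constraint and the violation. Everyone permanently adds the most violated one, with ties broken by the agent's index.

In the *price variant*, the network runs the local routine as a single agent, with set $\prod_iX_i$ and $\bar y=b-\sigma$. Agent $i$ reports $(A_ix_i^k,c_i^\top x_i^k)$. This is Dantzig–Wolfe decomposition [16] with aggregated columns.

*Corollary 5.1:* Let Assumptions 2.1 and 2.2 hold, with $\ell$ also bounding the encoding lengths of $M$ and $b-\sigma$.

(i) If the box contains an optimal solution of (3), the allocation variant finds one in $O_{N,S}(\ell^{N(S+1)})$ stages.

(ii) If $R$ exceeds the 1-norm of an optimal multiplier of the convexified problem, the price variant solves that problem exactly in $O_S((N\ell)^{S+1})$ stages. If the reported vectors are integral, the bound is $O_S((\ell+\log N)^{S+1})$. □

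*Proof:* (i) A lex-min multiplier corresponds to a vertex $(\mu,\xi)$ of the polyhedron defined by (8) and $\mu\in\Lambda$. The generated constraint is $\rho_i\ge-\xi-\mu^\top y_i$, so it has encoding length $O_S(\ell)$. It attains $p_i$ at the query point, so it is a most violated constraint of agent $i$.

The variant is therefore Scheme MV with $d=N(S+1)$. Its iterates have encoding length $O_{N,S}(\ell)$, so positive violations are at least $2^{-O_{N,S}(\ell)}$. Theorem 3.2 applies.

(ii) A sum of $N$ reports has encoding length $O_S(N\ell)$, or $O_S(\ell+\log N)$ in the integral case. The bounds follow from Theorem 3.4.

At termination the model and $q$ have the same minimum. By LP duality, a convex combination of the generated points solves (2) for the merged agent. The condition on $R$ makes the penalty exact, so this combination solves the convexified problem. ∎

## VI. Conclusions

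For a fixed number of coupling constraints, the two loops of DiP-COGEN-MILP behave differently. The inner loop makes polynomially many iterations, as a consequence of the tight $\Theta_d(\log^d\kappa)$ bound for Scheme MV. The outer loop can make exponentially many, either because it discards constraints or because the agents query different points.

Three questions remain. The exponent for the local routine is determined only between $S$ and $S+1$. Theorem 4.3 uses chosen initial bases, and we have not proved an exponential bound for perfect links with the big-M initialization. We also do not know whether Corollary 5.1(i) survives when every agent's constraint at the common point is added.

## References

[1] A. Camisa and G. Notarstefano, "Primal decomposition and constraint generation for asynchronous distributed mixed-integer linear programming," in *European Control Conference*, 2019.

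[2] A. Camisa, I. Notarnicola, and G. Notarstefano, "A primal decomposition method with suboptimality bounds for distributed mixed-integer linear programming," arXiv:1811.03657, 2018.

[3] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Transactions on Automatic Control*, vol. 56, no. 10, pp. 2247–2261, 2011.

[4] J. E. Kelley, "The cutting-plane method for solving convex programs," *Journal of the SIAM*, vol. 8, no. 4, pp. 703–712, 1960.

[5] T. Radzik, "Newton's method for fractional combinatorial optimization," in *IEEE Symposium on Foundations of Computer Science*, 1992.

[6] K. Mehlhorn and M. Ziegelmann, "Resource constrained shortest paths," in *European Symposium on Algorithms*, 2000.

[7] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] J. R. Birge and F. V. Louveaux, "A multicut algorithm for two-stage stochastic linear programs," *European Journal of Operational Research*, vol. 34, no. 3, pp. 384–392, 1988.

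[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *ACM Symposium on Theory of Computing*, 2024.

[12] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, no. 1, pp. 97–114, 2008.

[14] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemporary Mathematics*, vol. 223, pp. 57–90, 1999.

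[15] G. P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I," *Mathematical Programming*, vol. 10, pp. 147–175, 1976.

[16] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Operations Research*, vol. 8, no. 1, pp. 101–111, 1960.
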